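# SPATIAL MOVING AVERAGES BREAK THE LOGARITHMIC BARRIER FOR DENSITY ESTIMATION IN INFINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the marginal density, with respect to a known Gaussian measure, of a field of curves $X_{\mathbf i}=\sum_{\mathbf k}a_{\mathbf k}\varepsilon_{\mathbf i-\mathbf k}$ observed at $n$ sites of $\mathbb Z^N$. The filter is real and summable, with $\sum a_{\mathbf k}^2=1$. The i.i.d. innovations have an unknown Lipschitz density, bounded away from zero and infinity. Suppose that the curves lie in a Hilbert space and that the reference covariance has eigenvalues of order $j^{-2s}$. For independent curves the rate is then at best a power of $1/\log n$. We show that, as soon as the filter has two nonzero coefficients, the minimax risk in $L^1$ and in $L^2$ is
$$\exp\Big\{-(2+o(1))\sqrt{s\,\log(1/\bar a)\,\log n}\Big\},\qquad \bar a=\max_{\mathbf k}|a_{\mathbf k}|.$$
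It is attained without knowledge of the filter. For finite filters, kernel estimators with nonrandom bandwidths keep a logarithmic worst-case mean integrated squared error. The proof rests on two dimension-free inequalities for Fock norms, obtained by stochastic control.

**Key Words:** Density estimation; Linear random fields; Functional variables; Minimax rates; Curse of dimensionality; Fock spaces.

## 1. Introduction

Curves recorded at neighbouring places often share their sources of variation. The pollution profile at a station, or the spectrum at a pixel, combines contributions from the surrounding sites. The simplest stationary description of such data is a spatial moving average of independent curves, a class that includes spatial autoregressions.

Nonparametric statistics for curves is known for its slow rates (Ferraty & Vieu (2006)). The kernel estimator of a density with respect to Wiener measure converges logarithmically (Dabo-Niang (2004)), and lower bounds of the same kind hold in regression (Mas (2012), Meister (2016)). Dabo-Niang & Yao (2011) extended the kernel density estimator to mixing random fields. They recovered the rates of the independent case, which are governed by small ball probabilities. They noted that the optimality of these rates was unknown, asked whether spatial and independent procedures really differ, and called for ways around the curse of small ball probabilities.

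In that work, as in recent work on spatial functional means (Dette & Hu (2026)), dependence is a cost to be contained. For real-valued linear processes it is known to bring a gain. The marginal density is a convolution and can be estimated at the rate $n^{-1/2}$: see Saavedra & Cao (1999) and Schick & Wefelmeyer (2007), after Frees (1994). Their argument averages translates of a density. It fails for curves, because the translate of a Gaussian measure by one of its typical paths is singular. Delaigle & Meister (2019) obtain polynomial rates for Wiener densities when a noise of known law is added to much smoother curves. In a moving average all the summands are equally rough and none has a known law.

We show that the gain nevertheless exists in infinite dimension, and that it is much larger there. Take Wiener measure on $L^2[0,1]$, and innovations whose density is Lipschitz and bounded away from zero and infinity. To reach accuracy $\delta$ from independent curves, one needs at least $\exp(\delta^{-c})$ observations. For a normalized summable scalar filter with $\bar a<1$, the number needed is
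$$\exp\Big\{(1+o(1))\frac{\log^2(1/\delta)}{4\log(1/\bar a)}\Big\}.$$

The starting idea is that the Fourier transform of a convolution is a product, and so is more integrable than its factors. Since Barron (1993), such integrability is known to help in high dimension. Here, however, the number $D$ of relevant coordinates is a power of $1/\delta$, and Hölder's inequality produces constants that are exponential in $D$. We replace it by a three-circles theorem for Fock norms. The dimension then enters only through an exponent of order $1/\log D$.

Section 2 presents the model, the estimator and the assumptions. Section 3 states the Fock space inequalities and Section 4 the rates. Section 5 gives applications and Section 6 a discussion. All proofs are in the Appendix.

## 2. Theoretical framework

Let $\mu$ be a known centred Gaussian measure on a separable Banach space $(\mathcal E,\|\cdot\|)$. We are given vectors $e_1,e_2,\dots$ and continuous linear forms $\xi_1,\xi_2,\dots$ that separate the points of $\mathcal E$. Under $\mu$ the $\xi_j$ are independent standard normal variables, and $x=\sum_j\xi_j(x)e_j$ almost surely.

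We write $\xi^D=(\xi_1,\dots,\xi_D)$, $\gamma_D$ for the standard Gaussian measure on $\mathbb R^D$, and $|\cdot|$ for the Euclidean norm. The norms $\|\cdot\|_p$ of functions refer to $\mu$ or $\gamma_D$.

**2.1. The spatial model.** Fix $M>1$ and $L>0$. Let $\mathcal G$ be the set of probability densities $g$ with respect to $\mu$ such that
$$M^{-1}\le g\le M,\qquad |g(x)-g(y)|\le L\|x-y\|.$$
Let $(\varepsilon_{\mathbf k})_{\mathbf k\in\mathbb Z^N}$ be i.i.d. with density $g\in\mathcal G$, and put
$$X_{\mathbf i}=\sum_{\mathbf k\in\mathbb Z^N}a_{\mathbf k}\varepsilon_{\mathbf i-\mathbf k},\qquad a_{\mathbf k}\in\mathbb R,\quad\sum|a_{\mathbf k}|<\infty,\quad\sum a_{\mathbf k}^2=1.\tag{2.1}$$
With this normalization $X_{\mathbf i}$ has a density $f\in L^2(\mu)$ (Lemma 7.3). Set $\bar a=\max|a_{\mathbf k}|$. If $\bar a=1$ the curves are i.i.d. If two coefficients are nonzero, then $\bar a<1$.

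We observe $X_{\mathbf i}$ on an arbitrary set $\mathcal O_n$ of $n$ sites. No mixing or invertibility is assumed. The constants $C,c>0$ and the terms $o(1)$ may depend on $\mu$ and its coordinates, on $M$ and $L$, and on the filter. They do not depend on $g$ or on $\mathcal O_n$.

**2.2. The estimator.** For large $n$, choose a power of two $D=D_n$ with
$$\exp\{(\log n)^{2/3}\}\le D\le n^{1/20},\qquad\text{and put }\tau=D^5/\sqrt n .$$
For $z\in\mathbb C^D$ and $x\in\mathbb R^D$, with $z\cdot x=\sum z_jx_j$, define
$$\psi_z(x)=\exp\big(z\cdot x-\tfrac12z\cdot z-\tfrac12|z|^2\big),\qquad \varphi_z=\psi_z\min\big(1,\sqrt n/|\psi_z|\big),$$
$$V_n(z)=\frac1n\sum_{\mathbf i\in\mathcal O_n}\varphi_z\big(\xi^D(X_{\mathbf i})\big).$$
Let $\mathcal Z$ be a $1/n$-net of the ball $\{|z|\le D\}$ with at most $(3nD)^{2D}$ points. Let $\hat h$ be the real function of smallest norm in the closed convex set
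$$\Big\{h\in L^2(\gamma_D):\ \|h\|_2\le D,\quad \max_{z\in\mathcal Z}\Big|\int h\psi_z\,d\gamma_D-V_n(z)\Big|\le\tau\Big\},\tag{2.2}$$
with $\hat h=0$ if this set is empty. The estimator is $\hat f_n=\hat h\circ\xi^D$. It does not use the filter, $M$ or $L$.

Minimizing a norm under uniform constraints on empirical coefficients is the principle of the Dantzig selector (Candès & Tao (2007), Bertin et al. (2011)).

**2.3. Assumptions on the reference measure.** For $m\ge0$, let $w_m$ be the supremum of $\|\sum_{j>m}t_je_j\|$ over finite sequences with $|t|\le1$. This supremum is finite. The upper bounds use one of the following conditions.

**H1** - $w_m\le C(m+1)^{-s}$ for some $s>0$.

**H1′** - $w_m\le Ce^{-cm}$.

The lower bounds use:

**H2** - $|\xi^m(x)|\le Cm^{s'}\|x\|$ for some $s'$, all $m\ge1$ and all $x\in\mathcal E$.

Taking second moments shows that $s'\ge1/2$.

**2.4. Examples.** In a Hilbert space with covariance eigenvalues of order $j^{-2s}$, the Karhunen–Loève coordinates satisfy **H1** and **H2** with $s'=s$. Exponentially decreasing eigenvalues give **H1′**.

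For Wiener measure take $e_j(t)=\sqrt2\sin(\omega_jt)/\omega_j$, where $\omega_j=(j-\frac12)\pi$. The Cauchy–Schwarz and Bessel inequalities give $(s,s')=(1,1)$ for the $L^2$ norm, $(\frac12,1)$ for the uniform norm, and $(1,\frac32)$ for the $L^1$ norm.

## 3. Convolutions in the Fock space setting

For an entire function $F$ on $\mathbb C^D$ and $p>0$, put
$$\|F\|_{(p)}=\Big[\Big(\frac p\pi\Big)^{D}\int_{\mathbb C^D}\big(|F(z)|^2e^{-|z|^2}\big)^p\,dz\Big]^{\frac1{2p}},\qquad \|F\|_{(\infty)}=\sup_z|F(z)|e^{-|z|^2/2}.$$
The norm $\|\cdot\|_{(1)}$ defines the Fock space $\mathcal F_D$. This is a Hilbert space in which polynomials are dense and $\|F\|_{(\infty)}\le\|F\|_{(1)}$. The transform
$$Sh(z)=\int h(x)\,e^{z\cdot x-z\cdot z/2}\,d\gamma_D(x)$$
is unitary from $L^2(\gamma_D)$ onto $\mathcal F_D$ and sends Hermite polynomials to monomials (Bargmann (1961)).

If $h$ is the density of $U$, then $Sh(z)=e^{-z\cdot z/2}\,\mathbf E e^{z\cdot U}$. So if independent vectors $U_j$ have densities $h_j$ and $\sum b_j^2=1$, the density $h$ of $\sum b_jU_j$ satisfies
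$$Sh(z)=\prod_jSh_j(b_jz).\tag{3.1}$$

**Theorem 3.1.** *Let $F$ and $G$ be nonzero polynomials on $\mathbb C^D$.*

*(i) $\log\|F\|_{(p)}$ is a nonincreasing and convex function of $\log p$.*

*(ii) $|\langle F,G\rangle|\le\|F\|_{(1/p)}\|G\|_{(p)}$ for every $p>0$.*

The monotonicity in (i) is known: see Lieb (1978), Janson (1983) and Carlen (1991). To our knowledge the convexity and part (ii) are new. The usual duality of Fock spaces pairs Hölder conjugate exponents, and its constants are exponential in $D$ (Gryc & Kemp (2011)). In (ii) the two indices have product one, and the constant is one.

**Corollary 3.2.** *Let $0<a<1$, and let $b_1,\dots,b_J\in(0,a]$ satisfy $\sum b_j^2=1$. Let $F_1,\dots,F_J,G\in\mathcal F_D$, and put $F(z)=\prod_jF_j(b_jz)$ and $\Pi=\prod_j\|F_j\|_{(1)}$. Then $\|F\|_{(1)}\le\Pi$ and*
$$|\langle F,G\rangle|\le e^D\,\Pi\,\|G\|_{(1)}^{a^2}\,\|G\|_{(\infty)}^{1-a^2}.\tag{3.2}$$
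*If $D\ge a^{-2}$, then also*
$$|\langle F,G\rangle|\le \frac{\Pi}{a}\,\|G\|_{(1)}^{1-\vartheta_D}\,\|G\|_{(\infty)}^{\vartheta_D},\qquad \vartheta_D=\Big(1-\frac1D\Big)\frac{2\log(1/a)}{\log D}.\tag{3.3}$$

The bound $\|F\|_{(1)}\le\Pi$ is a known inequality for Wick products (Lanconelli & Stan (2010)). The essential statement is (3.3). A function that is nearly orthogonal to every $\psi_z$ is nearly orthogonal to every convolution of square integrable densities, even in very high dimension.

## 4. Asymptotic results

**4.1. Rates of convergence.**

**Theorem 4.1.** *Assume* **H1** *and $\bar a<1$, and choose $D$ with $\log D=o(\log n)$. Then*
$$\sup_{g\in\mathcal G}\mathbf E\|\hat f_n-f\|_2\le\exp\Big\{-(2-o(1))\sqrt{s\log(1/\bar a)\log n}\Big\}.$$

**Theorem 4.2.** *Assume* **H1′** *and $\bar a<1$, and choose $D\ge n^{1/20}/2$. Then $\sup_{g\in\mathcal G}\mathbf E\|\hat f_n-f\|_2\le Cn^{-c}$ for some $c>0$.*

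For independent curves no polynomial rate is possible, whatever $\mu$ is. Indeed, the classical lower bound $n^{-1/(2+m)}$ for Lipschitz densities of $m$ variables then applies for every $m$.

**4.2. Optimality.** Let $\mathcal R_{n,p}=\inf_{\tilde f}\sup_{g\in\mathcal G}\mathbf E\|\tilde f-f\|_p$. The infimum runs over all estimators based on $(X_{\mathbf i})_{\mathbf i\in\mathcal O_n}$, including those that use the filter.

**Theorem 4.3.** *Assume* **H2**. *If $\bar a=1$, then $\mathcal R_{n,1}\ge(\log n)^{-C}$ for large $n$. If $\bar a<1$, then*
$$\mathcal R_{n,1}\ge\exp\Big\{-(2+o(1))\sqrt{s'\log(1/\bar a)\log n}\Big\}.$$

Since $\|\cdot\|_1\le\|\cdot\|_2$, Theorems 4.1 and 4.3 give our main result.

**Corollary 4.4.** *Let $\mathcal E$ be a Hilbert space, let the covariance eigenvalues of $\mu$ be of order $j^{-2s}$, and let $\bar a<1$. For $1\le p\le2$ and any sets $\mathcal O_n$ of $n$ sites,*
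$$\lim_{n\to\infty}\frac{-\log\mathcal R_{n,p}}{\sqrt{\log n}}=2\sqrt{s\log(1/\bar a)} .$$

**4.3. Kernel estimators.** Call an estimator *additive* if
$$\tilde f(x)=\sum_{\mathbf i\in\mathcal O_n}K_{\mathbf i}(x,X_{\mathbf i}),$$
where the $K_{\mathbf i}$ are nonrandom and measurable, and $K_{\mathbf i}(x,\cdot)\in L^2(\mu)$ for each $x$. This covers the estimator of Dabo-Niang & Yao (2011) with any bounded kernel and any nonrandom semi-metric, bandwidth, normalization and site weights. It also covers orthogonal series estimators with a nonrandom set of terms.

**Theorem 4.5.** *Assume* **H2**, *and suppose that the filter has finite support. For large $n$, every additive estimator satisfies*
$$\sup_{g\in\mathcal G}\mathbf E\|\tilde f-f\|_2^2\ge(\log n)^{-C}.$$

## 5. Applications

**5.1. Wiener densities.** Let $\mu$ be Wiener measure, and let $X_{\mathbf i}$ be the normalized sum of the innovations at $\mathbf i\in\mathbb Z^2$ and at its four neighbours. For the $L^2[0,1]$ norm, the minimax risk is
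$$\exp\{-(1+o(1))\sqrt{2\log5\,\log n}\}.$$
For the uniform and $L^1$ norms, both used by Dabo-Niang & Yao (2011), it lies between $e^{-C\sqrt{\log n}}$ and $e^{-c\sqrt{\log n}}$. In all three cases additive estimators are at best logarithmic.

**5.2. Spatial autoregressions.** Consider
$$X_{\mathbf i}=\lambda\sum_{|\mathbf j-\mathbf i|=1}X_{\mathbf j}+\sigma\varepsilon_{\mathbf i},\qquad 0<|\lambda|<\frac1{2N},$$
with $\sigma$ normalizing the filter. The Neumann series gives a summable filter with $\bar a<1$. Under **H1** the risk therefore decreases faster than every power of $1/\log n$, however small the fixed coefficient $\lambda$ is.

**5.3. Comparing two fields.** Let two fields satisfy the conditions of Theorem 4.1 for the same $\mu$, for instance two surveys of one region. By the triangle inequality, $\frac12\|\hat f_n^{(1)}-\hat f_n^{(2)}\|_1$ estimates the total variation distance between their marginal laws at the slower of the two rates. The two fields may depend on each other in any way.

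## 6. Conclusion and discussions

For moving averages of curves, the rates of the independent case are far from optimal. In the Hilbert setting of Corollary 4.4, the filter enters the leading exponent only through its largest coefficient. The gain comes from the form that dependence imposes on the marginal law. The proof of Theorem 4.1 uses the joint law only through a concentration inequality, and Theorem 4.3 shows that the joint law cannot improve the exponent.

The results concern integrated losses, scalar filters and innovation densities bounded below. We have not determined the exact constant for the uniform norm, nor treated operator-valued filters. Finally, (2.2) is a convex problem, but it has superpolynomially many constraints and its tuning is asymptotic. Whether the same rate can be reached in polynomial time is left open.

## 7. Appendix

We use the Gaussian Poincaré and logarithmic Sobolev inequalities, and the bound $\int e^h d\gamma_D\le\exp(\int h\,d\gamma_D+\kappa^2/2)$ for $\kappa$-Lipschitz $h$ (Ledoux (2001)). The first two lemmas are also known.

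**Lemma 7.1** (Boué & Dupuis (1998), Borell (2000), Lehec (2013)). *Let $Z$ be a Brownian motion in $\mathbb C^D$ whose $2D$ real coordinates have variance $t/2$. If $u$ is continuous, bounded below and of at most linear growth, then*
$$\log\mathbf Ee^{u(Z_1)}=\sup_\alpha\mathbf E\Big[u\Big(Z_1+\int_0^1\alpha_t\,dt\Big)-\int_0^1|\alpha_t|^2dt\Big].$$
*The supremum is over progressively measurable $\alpha$ with $\mathbf E\int_0^1|\alpha_t|^2dt<\infty$.*

The use of this formula to prove functional inequalities goes back to Borell.

**Lemma 7.2** (Ledoux (2001), Aida & Stroock (1994)). *Say that a law $\nu$ satisfies* LS($A$) *if $\mathrm{Ent}_\nu(h^2)\le2A\int|\nabla h|^2d\nu$ for all smooth $h$.*

*(i) A law whose density with respect to $\gamma_D$ lies in $[1/M,M]$ satisfies* LS($M^2$).

*(ii) The property* LS($A$) *passes to products and weak limits. A $\kappa$-Lipschitz image satisfies* LS($\kappa^2A$).

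*(iii) Under* LS($A$), *$\|h-\int h\,d\nu\|_{L^p(\nu)}\le\sqrt{Ap}\,\|\nabla h\|_{L^p(\nu)}$ for Lipschitz $h$ and $p\ge2$.*

**Proof of Theorem 3.1.** (i) For $\delta>0$, the function $u=\log(|F|^2+\delta)$ is plurisubharmonic, bounded below and of logarithmic growth. For $\sigma\in\mathbb C$ and a drift $\alpha$, put
$$J_\alpha(\sigma)=\mathbf E\Big[u\Big(\sigma Z_1+\int_0^1\alpha_t\,dt\Big)-\int_0^1|\alpha_t|^2dt\Big].$$
For $|\sigma|=r>0$, apply Lemma 7.1 to $r^{-2}u(\sigma\,\cdot)$. Since the law of $Z_1$ is rotation invariant,
$$\sup_\alpha J_\alpha(\sigma)=v_{F,\delta}(r):=r^2\log\mathbf E\big(|F(rZ_1)|^2+\delta\big)^{1/r^2}.\tag{7.1}$$

For fixed $\alpha$, the argument of $u$ is a complex affine function of $\sigma$. Hence $J_\alpha$ is continuous and subharmonic on $\mathbb C$. By the maximum principle and the three-circles theorem, $\max_{|\sigma|=r}J_\alpha(\sigma)$ is nondecreasing and convex in $\log r$. Its supremum over $\alpha$ is $v_{F,\delta}(r)$, which therefore has the same two properties. As $\delta\to0$, $v_{F,\delta}(r)\to2\log\|F\|_{(1/r^2)}$. This proves (i).

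(ii) Summing over multi-indices $\nu$, define
$$H_t(z,w)=\sum_{\nu}\frac{(1-t)^{|\nu|}}{\nu!}\,\partial^\nu F(z)\,\overline{\partial^\nu G(w)} .$$
This is a polynomial in $(t,z,\bar w)$, and
$$H_0(0,0)=\langle F,G\rangle,\qquad H_1(z,w)=F(z)\overline{G(w)},\qquad \partial_tH+\sum_jH_{z_j\bar w_j}=0 .$$
Let $Q=|H|^2+\delta^2$ and $\Phi=\log Q$. Then
$$\Phi_{z_j}=\frac{\bar HH_{z_j}}Q,\qquad\Phi_{\bar w_j}=\frac{\bar HH_{\bar w_j}}Q,\qquad \Phi_{z_j\bar w_j}=\frac{\bar HH_{z_j\bar w_j}}Q-\Phi_{z_j}\Phi_{\bar w_j}.$$
Also $\Phi_{z_j\bar z_j}\ge0$ and $\Phi_{w_j\bar w_j}\ge0$. With $r=\sqrt p$, it follows that
$$\partial_t\Phi+\sum_j\big(r^2\Phi_{z_j\bar z_j}+r^{-2}\Phi_{w_j\bar w_j}+2\,\mathrm{Re}\,\Phi_{z_j\bar w_j}\big)\ge-|\Phi_z|^2-|\Phi_{\bar w}|^2.\tag{7.2}$$

Starting from $(0,0)$, and with the same Brownian motion in both equations, solve
$$dz_t=r\,dZ_t+\alpha_t\,dt,\qquad dw_t=r^{-1}dZ_t+\beta_t\,dt,$$
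where $\alpha=\overline{\Phi_z}$ and $\beta=\Phi_{\bar w}$ are evaluated at $(t,z_t,w_t)$. The coefficients are smooth, so there is a strong solution up to explosion. Put $W_t=\int_0^t(|\alpha|^2+|\beta|^2)$.

In Itô's formula for $\Phi_t(z_t,w_t)$, the drift is the left side of (7.2) plus $2|\alpha|^2+2|\beta|^2$. So $\Phi_t(z_t,w_t)-W_t$ is a local submartingale. Its martingale part has quadratic variation at most $AW_t$, where $A$ denotes constants depending on $F,G,p,\delta$.

Since $|z_t|+|w_t|\le A(\sup|Z|+W_t^{1/2})$, explosion requires $W$ to explode, and
$$|\Phi_t(z_t,w_t)|\le A(1+\sup|Z|)+W_t/2 .$$
Stop at time $1$, or earlier when $W$ reaches a level $R$. The submartingale inequality and the last bound show that the stopped $W$ has expectation bounded independently of $R$. Hence there is no explosion and $\mathbf EW_1<\infty$. By dominated convergence,
$$\log|\langle F,G\rangle|^2\le\mathbf E\big[\log(|F(z_1)G(w_1)|^2+\delta^2)-W_1\big].$$
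Now $|FG|^2+\delta^2\le(|F|^2+\delta)(|G|^2+\delta)$. By (7.1), the right side is at most $v_{F,\delta}(r)+v_{G,\delta}(1/r)$. Let $\delta\to0$. □

**Proof of Corollary 3.2.** Suppose first that all the functions are polynomials. Since $\sum b_j^2=1$,
$$|F(z)|^2e^{-|z|^2}=\prod_j|F_j(b_jz)|^2e^{-|b_jz|^2}.$$
Hölder's inequality with exponents $b_j^{-2}$ and a change of variables give $\|F\|_{(p)}\le\prod_j\|F_j\|_{(p/b_j^2)}$. By monotonicity, $\|F\|_{(p)}\le\Pi$ for all $p\ge a^2$. Theorem 3.1(ii) then gives
$$|\langle F,G\rangle|\le\Pi\,\|G\|_{(a^{-2})}.$$
For $p\ge1$, the definition of the norms gives
$$\|G\|_{(p)}\le p^{D/(2p)}\,\|G\|_{(1)}^{1/p}\,\|G\|_{(\infty)}^{1-1/p}.\tag{7.3}$$
Taking $p=a^{-2}$ proves (3.2).

If $D\ge a^{-2}$, Theorem 3.1(i) yields $\|G\|_{(a^{-2})}\le\|G\|_{(1)}^{1-\theta}\|G\|_{(D)}^\theta$ with $\theta=2\log(1/a)/\log D$. Apply (7.3) with $p=D$, and note that $D^{\theta/2}=1/a$. This proves (3.3).

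The general case follows from the density of polynomials, the multilinear bound $\|F\|_{(1)}\le\Pi$, and $\|\cdot\|_{(\infty)}\le\|\cdot\|_{(1)}$. □

**Lemma 7.3.** *Let $g\in\mathcal G$, $\sum c_{\mathbf k}^2=1$ and $B=ML\sum|c_{\mathbf k}|<\infty$. Put $U=\sum c_{\mathbf k}\varepsilon_{\mathbf k}$ and $\kappa=Bw_0$. Then $\xi^m(U)$ has a density $h_m$ with respect to $\gamma_m$, the function $\log h_m$ is $\kappa$-Lipschitz, and*
$$\|h_m\|_2\le e^{\kappa^2},\qquad\|h_m-h_l\|_2\le Be^{\kappa^2}w_l\quad(l\le m).$$
*Moreover, $h_m\circ\xi^m$ converges in $L^2(\mu)$ to the density of $U$.*

*Proof.* The density $g_m$ of $\xi^m(\varepsilon_{\mathbf 0})$ is obtained by integrating $g$ over the other coordinates. So it lies in $[1/M,M]$, and $\log g_m$ is $ML$-Lipschitz for the seminorm $[t]=\|\sum_{j\le m}t_je_j\|$.

Let the $\zeta_{\mathbf k}$ be i.i.d. with law $\gamma_m$. Put $\zeta=\sum c_{\mathbf k}\zeta_{\mathbf k}$ and $Y_{\mathbf k}=\zeta_{\mathbf k}-c_{\mathbf k}\zeta$. The family $(Y_{\mathbf k})$ is independent of $\zeta$. If the innovations outside a finite set $I$ are replaced by Gaussian ones, the density of $\xi^m(U)$ therefore becomes
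$$h^I(t)=\mathbf E\prod_{\mathbf k\in I}g_m(c_{\mathbf k}t+Y_{\mathbf k}).\tag{7.4}$$
Thus $\log h^I$ is $B$-Lipschitz for $[\cdot]$. Let $I$ increase to $\mathbb Z^N$. The laws converge weakly and $\int h^Id\gamma_m=1$, so the Arzelà–Ascoli theorem gives a density $h_m$ with the same Lipschitz property.

By Jensen's inequality $\int\log h_m\,d\gamma_m\le0$, so Gaussian concentration gives $\int h_m^2\,d\gamma_m\le e^{2\kappa^2}$. The gradient of $h_m$ in the coordinates beyond $l$ has norm at most $Bw_lh_m$. The Poincaré inequality in those coordinates gives the second bound. Finally, $(h_m\circ\xi^m)$ is a martingale bounded in $L^2(\mu)$, and the $\xi_j$ generate the Borel $\sigma$-field. □

From now on, $f_m$ is the density of $\xi^m(X_{\mathbf 0})$.

**Lemma 7.4.** *For large $n$ and every $g\in\mathcal G$, the function $f_D$ belongs to the set (2.2) with probability at least $1-1/n$.*

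*Proof.* Fix $z\in\mathcal Z$ and let $y=\mathrm{Re}\,z$, so that $|\psi_z(x)|=e^{y\cdot x-|y|^2}$. Since $\log f_D$ is $\kappa$-Lipschitz,
$$\int e^{t\cdot x}f_D(x)\,d\gamma_D=e^{|t|^2/2}\int f_D(x+t)\,d\gamma_D\le e^{|t|^2/2+\kappa|t|}.$$
Under $f_D$, both $\mathbf E|\varphi_z|^2$ and $\sqrt n\,\mathbf E|\psi_z-\varphi_z|$ are therefore at most
$$\min\big(\mathbf E|\psi_z|^2,\ \sqrt n\,\mathbf E|\psi_z|\big)\le\min\big(e^{2\kappa|y|},\ \sqrt n\,e^{\kappa|y|-|y|^2/2}\big)\le D.$$
For the last step, use the first term if $|y|\le2\kappa+2\sqrt{\log n}$, and the second otherwise.

Convolution with the filter has norm at most $\sum|a_{\mathbf k}|$ on $\ell^2$. By Lemma 7.2, applied first to truncated filters, the vector $(x_{\mathbf i})=(\xi^D(X_{\mathbf i}))_{\mathbf i\in\mathcal O_n}$ satisfies LS($C$). Put
$$T=\sum_{\mathbf i}\varphi_z(x_{\mathbf i}),\qquad R=\Big(\sum_{\mathbf i}|\varphi_z(x_{\mathbf i})|^2\Big)^{1/2}.$$
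We have $|\nabla\varphi_z|\le D|\varphi_z|$ and $|\varphi_z|\le\sqrt n$. Hence $|\nabla T|\le DR$ and $|\nabla R|\le D\sqrt n$. Apply Lemma 7.2(iii) with $p=D^2$, first to $R$ and then to the real and imaginary parts of $T$:
$$\|R\|_{L^p}\le CD^2\sqrt n,\qquad\|T-\mathbf ET\|_{L^p}\le CD^4\sqrt n .$$
By Markov's inequality, $|V_n(z)-\int f_D\psi_z\,d\gamma_D|\le\tau$ outside an event of probability $e^{-D^2}$. Finally, $(3nD)^{2D}e^{-D^2}\le1/n$ and $\|f_D\|_2\le D$ for large $n$. □

**Proof of Theorem 4.1.** We have $\|f-f_D\circ\xi^D\|_2\le Cw_D$. The exceptional event of Lemma 7.4 contributes at most $CD/n$ to the risk. Both terms are negligible, so we work outside that event.

Put $\Delta=f_D-\hat h$. Since $\|\hat h\|_2\le\|f_D\|_2$,
$$\|\Delta\|_2\le C,\qquad\|\Delta\|_2^2\le2\langle f_D,\Delta\rangle .$$
We may assume $\|\Delta\|_2\ge1/D$, since otherwise there is nothing to prove.

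*Step 1: a uniform bound on the transform.* The $\psi_z$ are unit vectors, and $|\langle\psi_z,\psi_{z'}\rangle|=e^{-|z-z'|^2/2}$. So $\psi_z$ is within $|z-z'|$ of a unimodular multiple of $\psi_{z'}$. The constraints in (2.2) thus give
$$|S\Delta(z)|e^{-|z|^2/2}\le2\tau+C/n\le3\tau\qquad(|z|\le D).$$
Let $\eta=1-1/D$ and $G(z)=S\Delta(\eta z)$. For $|z|>D$,
$$|G(z)|e^{-|z|^2/2}\le\|\Delta\|_2\,e^{-(1-\eta^2)|z|^2/2}\le Ce^{-D/2}\le\tau .$$
Hence
$$\|G\|_{(1)}\le\|\Delta\|_2,\qquad\|G\|_{(\infty)}\le3\tau\le3\tau D\,\|\Delta\|_2.\tag{7.5}$$
Dilation by $\eta$ multiplies the terms of degree $d$ by $\eta^d$, and $(1-\eta^d)^2\le d/D$. Therefore
$$|\langle Sf_D,S\Delta-G\rangle|\le D^{-1/2}\|\nabla f_D\|_2\|\Delta\|_2 .$$
Since $\|\nabla f_D\|_2\le C$ by Lemma 7.3, we obtain
$$\|\Delta\|_2^2\le CD^{-1/2}\|\Delta\|_2+2|\langle Sf_D,G\rangle|.\tag{7.6}$$

*Step 2: the convolution structure.* Choose a finite set outside which $\sum a_{\mathbf k}^2\le\bar a^2$. Treat each of its sites as a group, and its complement as one more group. Discard the groups on which the filter vanishes. This writes $X_{\mathbf 0}=\sum_{j\le J}b_jU_j$, with $0<b_j\le\bar a$ and $\sum b_j^2=1$. The $U_j$ are independent and of the form treated in Lemma 7.3.

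Let $h_{j,m}$ be the density of $\xi^m(U_j)$. By (3.1), $Sf_m(z)=\prod_jSh_{j,m}(b_jz)$. Changing one factor at a time, $S(f_m-f_{m/2})$ is a sum of $J$ products of the kind in Corollary 3.2, each with $\Pi\le Cm^{-s}$.

These products depend on $m$ variables only. In their scalar product with $G$, we may replace $G$ by its restriction to $\mathbb C^m$, which still satisfies (7.5).

Let $m_0\ge\bar a^{-2}$ be a fixed power of two. Decompose $f_D$ into $f_{m_0}$ and its dyadic increments, and apply (3.3) in dimension $m$ to each term. Then (7.6) gives
$$\|\Delta\|_2\le CD^{-1/2}+C\sum_{m=m_0,\,2m_0,\dots,D}m^{-s}(3\tau D)^{\vartheta_m}.$$

*Step 3: the largest term.* Put $\Lambda=\log(1/\bar a)$ and $\ell=-2\log(3\tau D)=(1-o(1))\log n$. The term of index $m$ equals
$$\exp\Big\{-s\log m-\Big(1-\frac1m\Big)\frac{\Lambda\ell}{\log m}\Big\}.$$
For $m\ge\log n$, the inequality of arithmetic and geometric means bounds it by $\exp\{-(2-o(1))\sqrt{s\Lambda\log n}\}$. For $m<\log n$, it is at most $\exp\{-\Lambda\ell/(2\log\log n)\}$, which is smaller. There are at most $\log n$ terms. □

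**Proof of Theorem 4.2.** The preceding proof applies up to (7.6). Write $f_D=f_m+(f_D-f_m)$. Apply (3.2) in dimension $m$ to the first term, and the Cauchy–Schwarz inequality to the second:
$$\|\Delta\|_2\le CD^{-1/2}+Ce^m(3\tau D)^{1-\bar a^2}+Ce^{-cm}.$$
Here $\tau D\le n^{-1/5}$. With $m=\lfloor(1-\bar a^2)(\log n)/10\rfloor$, each term is bounded by a negative power of $n$. □

The next lemma follows the Fisher information argument for generalized entropy power inequalities; compare Zamir & Feder (1993).

**Lemma 7.5.** *Let $g=g_m\circ\xi^m\in\mathcal G$, with $\int x\,g_m(x)\,d\gamma_m=0$. The Kullback–Leibler divergence of the law of $(X_{\mathbf i})_{\mathbf i\in\mathcal O_n}$ under $g$ from its law under the density $1$ is at most $Cn$.*

*Proof.* Only the first $m$ coordinates matter. The sequences $(a_{\mathbf i-\mathbf k})_{\mathbf k}$, $\mathbf i\in\mathcal O_n$, span a subspace of $\ell^2$ with an orthonormal basis $(c_{l\mathbf k})_{\mathbf k}$, $l\le n'\le n$. The relevant data are a function of
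$$U=\Big(\sum_{\mathbf k}c_{l\mathbf k}\,\xi^m(\varepsilon_{\mathbf k})\Big)_{l\le n'},$$
which is standard Gaussian when $g=1$.

Replace the innovations outside a finite set $I$ by Gaussian ones, and let $h$ be the resulting density of $U$. Differentiating the analogue of (7.4) gives
$$\nabla_l\log h(U)=\mathbf E\Big[\sum_{\mathbf k\in I}c_{l\mathbf k}\nabla\log g_m(\xi^m(\varepsilon_{\mathbf k}))\ \Big|\ U\Big].$$
The gradients on the right are independent and bounded by $MLw_0$. They are centred, because $\int\nabla g_m\,d\gamma_m=\int xg_m\,d\gamma_m=0$. Hence $\mathbf E|\nabla\log h(U)|^2\le n(MLw_0)^2$.

By the logarithmic Sobolev inequality, the divergence is at most half of this bound. Let $I$ increase and use lower semicontinuity. □

**Proof of Theorem 4.3.** Let $d$ be a large even integer, let $q\ge d^3$, and put $m=qd$. Split $x\in\mathbb R^m$ into blocks $x^1,\dots,x^d\in\mathbb R^q$. For an array $\theta$ of $q^d$ signs, define
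$$P_\theta(x)=q^{-d/2}\sum_{i_1,\dots,i_d}\theta_{i_1\dots i_d}\,x^1_{i_1}\cdots x^d_{i_d}.$$

*Step 1: the innovation densities.* The unit sphere of $\mathbb R^q$ has a $1/(2d)$-net with at most $(5d)^q$ points. The norm of a $d$-linear form is at most twice its maximum over the product of these nets. By Hoeffding's inequality, at least half of the arrays $\theta$ therefore have norm at most $Cd\sqrt q$ as $d$-linear forms.

A Hamming ball of radius $q^d/4$ contains at most a fraction $e^{-q^d/8}$ of all arrays. So we can select a family $\Theta$ of at least $\frac12e^{q^d/8}$ arrays with the above norm bound, such that $\|P_\theta-P_{\theta'}\|_2\ge1$ for distinct $\theta,\theta'\in\Theta$.

Let $\Psi_\theta(x)$ be the value of $P_\theta$ after each block has been projected onto the ball of radius $\sqrt q$. This function is odd in each block, bounded by $Cd\sqrt q$, and $Cd^{3/2}$-Lipschitz. Put
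$$g_\theta=1+\delta\,\Psi_\theta\circ\xi^m,\qquad\delta=m^{-s'}d^{-2}.$$
By **H2** and $s'\ge1/2$, we have $g_\theta\in\mathcal G$ for large $d$. By oddness, $g_\theta$ satisfies the hypothesis of Lemma 7.5. Let $f_\theta$ be the corresponding marginal density, a function of $\xi^m$.

*Step 2: separation of the marginals.* By oddness, the terms of lowest degree in $S\Psi_\theta$ have degree $d$. By rotation invariance in each block they equal $\chi^dP_\theta$, where
$$\chi=q^{-1}\int\min(|x|^2,\sqrt q\,|x|)\,d\gamma_q\ge1-\sqrt{2/q}.$$
Thus $\chi^d\ge1/2$ for large $d$. By (3.1), the part of degree $d$ of $Sf_\theta$ is $\delta\chi^d(\sum a_{\mathbf k}^d)P_\theta$. Since $d$ is even and $SP_\theta=P_\theta$,
$$\langle f_\theta-f_{\theta'},P_\theta-P_{\theta'}\rangle\ge\delta\bar a^d/2.\tag{7.7}$$

Next,
$$|P_\theta(x)|\le|\Psi_\theta(x)|\exp\Big(\sum_{l\le d}\frac{(|x^l|-\sqrt q)_+}{\sqrt q}\Big).$$
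Each function $(|x^l|-\sqrt q)_+$ is 1-Lipschitz with mean at most $\sqrt2$, and $d\le\sqrt q$. Gaussian concentration, applied to both factors, gives $\|P_\theta\|_p\le C_pd^{3/2}$ for every fixed $p>2$.

By Hölder's inequality, $|\langle h,P\rangle|\le\|h\|_1^{1-2/p}\|h\|_2^{2/p}\|P\|_p$. Since $\|f_\theta\|_2\le C$, inequality (7.7) gives
$$\|f_\theta-f_{\theta'}\|_1\ge\epsilon:=c_p\big(m^{-s'}d^{-7/2}\,\bar a^{\,d}\big)^{p/(p-2)}.$$

*Step 3: conclusion.* Suppose $q^d\ge C'n$ with $C'$ large. Lemma 7.5 and Fano's inequality (Tsybakov (2009)) then show that any procedure misidentifies $\theta$ with probability at least $1/2$ for some $\theta\in\Theta$. Hence $\mathcal R_{n,1}\ge\epsilon/4$.

If $\bar a=1$, take $d=2\lceil\log n\rceil$, $q=d^3$ and $p=4$.

If $\bar a<1$, take $d\sim\sqrt{s'\log n/\log(1/\bar a)}$ and $q=\lceil(C'n)^{1/d}\rceil$. Then $q\ge d^3$ for large $n$, and
$$-\log\epsilon\le\Big(\frac{2p}{p-2}+o(1)\Big)\sqrt{s'\log(1/\bar a)\log n}.$$
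Since $p$ is arbitrary, the theorem follows. □

**Proof of Theorem 4.5.** Let $R^2$ be the supremum in the statement, and assume that it is finite.

*Step 1: the variance when $g=1$.* The field is then Gaussian, with spatial correlation $\rho(\mathbf j)=\sum_{\mathbf k}a_{\mathbf k}a_{\mathbf k+\mathbf j}$. If $h,h'$ belong to the Wiener chaos of order $d$, then $\mathbf E\,h(X_{\mathbf i})h'(X_{\mathbf j})=\rho(\mathbf i-\mathbf j)^d\langle h,h'\rangle$. Different orders are uncorrelated.

Let $\hat a$ be the Fourier series of the filter. The spectral density of $\rho^2$ is the convolution of $|\hat a|^2$ with itself. It is continuous and strictly positive, because $\hat a\ne0$ almost everywhere. By Schur's product theorem, all the matrices $(\rho(\mathbf i-\mathbf j)^d)$ with $d\ge2$ are bounded below by the same multiple $cI$ of the identity.

Let $k_x$ be the projection of $\sum_{\mathbf i}K_{\mathbf i}(x,\cdot)$ onto the chaoses of order at least two. We obtain $\mathrm{Var}\,\tilde f(x)\ge c\|k_x\|_2^2/n$. So the operator $Th(x)=\langle k_x,h\rangle$ has Hilbert–Schmidt norm
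$$\|T\|_{HS}^2\le CnR^2.$$

*Step 2: nearly orthogonal alternatives.* Let $a\in\mathbb R^J$ list the nonzero coefficients, and let $\mathcal B$ be the set of their absolute values. Put $\ell=\log n$, $m=\lceil\ell^2\rceil$ and $\delta=\ell^{-2s'-2}$. For a unit vector $\omega\in\mathbb R^m$, write $y=\omega\cdot\xi^m(x)$ and define
$$g_\omega(x)=1+\delta\sum_{b\in\mathcal B}\big(\cos(b\ell y)-e^{-b^2\ell^2/2}\big)=\sum_t\pi(t)e^{ity}.$$
For large $n$, the weights $\pi(t)$ are nonnegative, and $g_\omega\in\mathcal G$ by **H2**. Formula (7.4) gives the marginal density
$$f_\omega=\sum_{t=(t_1,\dots,t_J)}\ \prod_j\pi(t_j)\ \exp\Big(-\frac{|t|^2-(a\cdot t)^2}2\Big)\,e^{i(a\cdot t)y}.$$
Here $t/\ell$ runs over a fixed finite set. The term $t=0$ is $1+O(e^{-c\ell^2})$, and the terms with $t$ not parallel to $a$ are $O(e^{-c\ell^2})$. The remaining terms have nonnegative weights and frequencies $|a\cdot t|\ge c\ell$. One of them, $t=\ell a$, has weight $(\delta/2)^J$.

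So $h_\omega=f_\omega-1$ has a norm $\beta$, independent of $\omega$, with $c\delta^J\le\beta\le C$. Moreover,
$$|\langle h_\omega,h_{\omega'}\rangle|\le Ce^{-c\ell^2}\qquad\text{if }|\omega\cdot\omega'|\le1/2.$$
For independent uniform $\omega$ and $\omega'$, this condition fails with probability at most $2e^{-m/8}$. The operator $\Sigma=\mathbf E_\omega[h_\omega\otimes h_\omega]$ therefore satisfies, for large $n$,
$$\|\Sigma\|_{HS}^2=\mathbf E\langle h_\omega,h_{\omega'}\rangle^2\le n^{-2}.$$

*Step 3: the bias.* Each $h_\omega$ is even and centred, so it has no chaos component of order less than two. Comparing the biases under $g_\omega$ and under $1$ gives $\|Th_\omega-h_\omega\|_2\le2R$. On the other hand,
$$\mathbf E_\omega\|Th_\omega\|_2^2\le\|T\|_{HS}^2\|\Sigma\|_{HS}\le CR^2.$$
Hence $c\delta^J\le\beta\le CR$. □

## References

Aida, S. & Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1, 75–86.

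Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 14, 187–214.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39, 930–945.

Bertin, K., Le Pennec, E., & Rivoirard, V. (2011). Adaptive Dantzig density estimation. *Ann. Inst. H. Poincaré Probab. Statist.*, 47, 43–74.

Borell, C. (2000). Diffusion equations and geometric inequalities. *Potential Anal.*, 12, 49–71.

Boué, M. & Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *Ann. Probab.*, 26, 1641–1659.

Candès, E. & Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.*, 35, 2313–2351.

Carlen, E. A. (1991). Some integral identities and inequalities for entire functions and their application to the coherent state transform. *J. Funct. Anal.*, 97, 231–249.

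Dabo-Niang, S. (2004). Kernel density estimator in an infinite dimensional space with a rate of convergence in the case of diffusion process. *Appl. Math. Lett.*, 17, 381–386.

Dabo-Niang, S. & Yao, A.-F. (2011). Kernel spatial density estimation in infinite dimension space. Document de travail EQUIPPE 2011-3.

Delaigle, A. & Meister, A. (2019). Nonparametric density estimation for intentionally corrupted functional data. arXiv:1912.07879.

Dette, H. & Hu, Q. (2026). Mean estimation in spatial functional data. arXiv:2610.31949.

Ferraty, F. & Vieu, P. (2006). *Nonparametric Functional Data Analysis*. Springer.

Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 89, 517–525.

Gryc, W. E. & Kemp, T. (2011). Duality in Segal–Bargmann spaces. *J. Funct. Anal.*, 261, 1591–1623.

Janson, S. (1983). On hypercontractivity for multipliers on orthogonal polynomials. *Ark. Mat.*, 21, 97–110.

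Lanconelli, A. & Stan, A. I. (2010). Some norm inequalities for Gaussian Wick products. *Stoch. Anal. Appl.*, 28, 523–539.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 885–899.

Lieb, E. H. (1978). Proof of an entropy conjecture of Wehrl. *Comm. Math. Phys.*, 62, 35–41.

Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.*, 6, 1745–1778.

Meister, A. (2016). Optimal classification and nonparametric regression for functional data. *Bernoulli*, 22, 1729–1744.

Saavedra, A. & Cao, R. (1999). Rate of convergence of a convolution-type estimator of the marginal density of a MA(1) process. *Stochastic Process. Appl.*, 80, 129–155.

Schick, A. & Wefelmeyer, W. (2007). Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. *Ann. Statist.*, 35, 815–843.

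Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zamir, R. & Feder, M. (1993). A generalization of the entropy power inequality with applications. *IEEE Trans. Inform. Theory*, 39, 1723–1728.
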